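# Missingness at random without martingales: limit laws and sharp error bounds for multiple imputation

Claude

*Autonomous unpublished manuscript*

*Abstract:* Guan and Yang (2019) base a wild bootstrap for multiple imputation on a martingale representation, assuming that missingness is independent across units. Rubin's definition of missingness at random (MAR) makes no such assumption. We show that MAR alone does not supply a martingale, even asymptotically. It supplies a weaker Gaussian identity. For categorical data, this identity and a range condition characterize all limit laws of the observed-data score and information in the saturated model. We then consider a correct, regular parametric imputation model with a consistent posterior and nonsingular information, and estimators with i.i.d. influence terms. With one added term and at least two imputations, the wild bootstrap is consistent for all such estimators exactly when the missing information is asymptotically nonrandom. For efficient estimators, equal and bounded fractions of missing information, and many imputations, the sharp tail bound is that of a normal plus a Rayleigh variable. A martingale representation replaces the Rayleigh variable by a half-normal one. For general estimators, as the missing information vanishes and the number of imputations grows, the worst undercoverage under MAR is asymptotically $\pi/2$ times the worst under a martingale representation.

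*Key words and phrases:* Ignorability; Martingale representation; Missing information; Optional stopping; Wild bootstrap.

## 1. Introduction

Multiple imputation (MI; Rubin, 1987) is usually justified by assuming that the data are missing at random (MAR). In the definition of Rubin (1976), MAR concerns the whole data matrix: the probability of a pattern may depend on every entry that the pattern leaves observed, in any unit. The large-sample theory of MI assumes in addition that units and their patterns are independent (Wang and Robins, 1998; Robins and Wang, 2000). This excludes, for example, a study that measures an expensive confounder in waves and plans each wave from the earlier results.

Guan and Yang (2019) write the MI estimator as a martingale and apply the wild bootstrap to its increments. They also assume independent units, but martingale limit theory does not need independence. It is therefore natural to ask whether MAR by itself provides the martingale and, if it does not, how much this matters for inference.

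Earlier work points in both directions. Optional stopping is MAR, and its effect on error rates is classical (Armitage, McPherson and Rowe, 1969). Farewell, Daniel and Seaman (2022) express general MAR through stopping sets. On the other hand, some MAR mechanisms cannot be generated by revealing entries one at a time (Gill and Robins, 1997; Robins and Gill, 1997; see also Gill and Grünwald, 2008). These are statements about a fixed number of variables, and they leave open whether the distinction survives in large samples. Seaman et al. (2013) settle when the mechanism can be omitted from a likelihood analysis, but not the sampling distribution of that analysis. Recent asymptotic theory for nonmonotone MAR concerns mechanisms acting within units (Chérief-Abdellatif and Näf, 2026; Zou et al., 2026).

In this article, we show that the distinction survives, and we measure it. MAR implies that filling in the missing part of a normalized sum restores its normal limit. We construct mechanisms showing that, for categorical data, this is the only restriction apart from the range of the information matrix. Some of the resulting laws cannot come from a martingale with small increments, in any filtration.

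For regular parametric imputation and estimators with i.i.d. influence terms, we then determine when the wild bootstrap is consistent and how far inference can fail otherwise. Suppose, for instance, that a scalar parameter is estimated efficiently from many imputations and at most half of the information is missing. With a martingale representation, the limiting probability of overestimation is at most $3/4$. Under MAR, the sharp bound is $(1+2^{-1/2})/2\approx0.854$.

Section 2 gives the setup. Section 3 studies MI and the wild bootstrap under general MAR. Section 4 describes the possible limit laws. Section 5 derives the sharp bounds, and Section 6 evaluates them. Section 7 concludes. The proofs are in the supplementary materials that follow.

## 2. Background

### 2.1 General setup

Let $\mathbf L=(L_1,\ldots,L_n)$ consist of i.i.d. $q$-vectors with density $f_{\theta_0}$ relative to a product measure, where $\theta_0$ is interior to a compact set $\Theta\subset\mathbb R^d$. For $r\subset\{1,\ldots,q\}$, let $L_r$ be the corresponding subvector and $f_{\theta,r}$ its density. Probabilities are computed at $\theta_0$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The symbols $Z,Z_0,Z_1,\ldots$ denote standard normal variables or vectors, independent of everything else.

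**Assumption 1 (Imputation model).**

1. The map $\theta\mapsto f_\theta$ is one-to-one and $L^1$-continuous, and the densities have a common support. The prior has a density that is positive and continuous at $\theta_0$.
2. Each $\log f_{\theta,r}(L_r)$ has three continuous derivatives on a ball around $\theta_0$, the third dominated by an integrable function.
3. At $\theta_0$, the score $s$ has a finite nonsingular covariance $\mathcal I$, the matrix $\partial^2f/f$ is integrable, and the first two derivatives commute with integration over any set of coordinates.

**Assumption 2 (Full sample estimator).** We have $\hat\tau_n-\tau=n^{-1}\sum_i\psi(L_i)+o_P(n^{-1/2})$, with $E\psi=0$ and $0<\sigma^2=E\psi^2<\infty$. The full sample variance estimator satisfies $n\hat V_n\to\sigma^2$ in probability.

Under their usual conditions, the regression, weighting and augmented weighting estimators of an average causal effect satisfy Assumption 2. Matching with a fixed number of matches does not, and we do not treat it.

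### 2.2 Missingness mechanisms

Let $R_i$ be the set of observed coordinates of unit $i$. Write $\mathbf R=(R_1,\ldots,R_n)$ and $\mathbf Z_{\rm obs}=(\mathbf R,\mathbf L_{\mathbf R})$. A *mechanism* is a sequence, indexed by $n$, of conditional laws of $\mathbf R$ given $\mathbf L$.

**Assumption 3 (MAR).** For every $\mathbf r$, the probability $P(\mathbf R=\mathbf r\mid\mathbf L=\mathbf l)$ is a function of $\mathbf l_{\mathbf r}$ only.

This is the everywhere version of MAR (Seaman et al., 2013). The mechanism does not involve the parameter of the likelihood. It may be tuned to a particular value, as a stopping rule is tuned to a null hypothesis.

**Example 1 (Independent mechanisms).** One fixed MAR mechanism for a single unit is applied independently to all units.

**Example 2 (Sequential mechanisms).** Entries of the data matrix are revealed one at a time. The next entry, and the time to stop, are chosen from the revealed values and external randomization. Multiwave measurement of a confounder is of this type.

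**Example 3 (A nonsequential mechanism).** Arrange three binary values in a cycle. If they agree, observe all three. Otherwise, observe the unique consecutive pair $(0,1)$. This mechanism, of the kind studied by Gill and Robins (1997), is MAR. It is not sequential, because no entry can be revealed first.

For an integrable function $g$, let $\bar g_i$ be $E\{g(L)\mid L_r=l_r\}$ evaluated at $r=R_i$ and the observed values of unit $i$. If $g$ is a square-integrable vector with mean zero, define
$$
G_n(g)=n^{-1/2}\sum_i\bar g_i,\qquad Q_n(g)=n^{-1}\sum_i\bar g_i\bar g_i^{\rm T},\qquad M_n(g)=n^{-1}\sum_i{\rm var}\{g(L_i)\mid\mathbf Z_{\rm obs}\}.
$$
We omit the argument when $g=\Psi=(\psi,s^{\rm T})^{\rm T}$, and write $\Sigma={\rm var}(\Psi)$ and
$$
G_n=\begin{pmatrix}U_n\\S_n\end{pmatrix},\qquad M_n=\begin{pmatrix}v_n&\Gamma_n\\\Gamma_n^{\rm T}&K_n\end{pmatrix},\qquad J_n=Q_n(s).
$$
Thus $S_n$ and $J_n$ are the observed-data score and information. We call $M_n$ the *missing information*.

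**Assumption 4 (Enough observed data).** The posterior probability of each neighborhood of $\theta_0$ tends to one in probability. For some $\gamma>0$, the smallest eigenvalue of $J_n$ exceeds $\gamma$ with probability tending to one.

## 3. Multiple Imputation under General MAR

### 3.1 The MI estimator

For $j=1,\ldots,m$, independently, draw $\theta^{(j)}$ from the posterior and draw the missing entries from their conditional law at $\theta^{(j)}$. The completed units $L_i^{(j)}$ give $\hat\tau^{(j)}$ and $\hat V^{(j)}$. Let $\hat\tau_{\rm MI}$ and $W_m$ be the averages of these, and $B_m$ the sample variance of the $\hat\tau^{(j)}$. Rubin's interval uses the variance $W_m+(1+m^{-1})B_m$ and a $t$ quantile with $(m-1)[1+W_m/\{(1+m^{-1})B_m\}]^2$ degrees of freedom.

**Theorem 1.** *Under Assumptions 1–4, $(G_n,M_n)$ is tight and $Q_n+M_n\to\Sigma$ in probability. Fix $m$ and a subsequence on which $(G_n,M_n)\Rightarrow(G,M)$. Jointly with this convergence,*
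$$
n^{1/2}(\hat\tau^{(j)}-\tau)\Rightarrow U+\Gamma J^{-1}S+b^{1/2}Z_j\quad(j=1,\ldots,m),
$$
*where $J=\mathcal I-K$ and $b=v+\Gamma J^{-1}\Gamma^{\rm T}$. Also, $nW_m\to\sigma^2$ in probability.*

For independent mechanisms this is the familiar limit of Wang and Robins (1998) and Robins and Wang (2000). In general, $M$ is random and $G$ need not be normal, even conditionally on $M$.

### 3.2 Wild bootstrap

Let $u_i$ and $u_{ij}$ be i.i.d. multipliers from a fixed law with mean zero and variance one. Consider the replicate
$$
\Delta^*=\sum_i\frac{\bar\psi_i+\Gamma_nJ_n^{-1}\bar s_i}{n^{1/2}}u_i+\sum_{i,j}\frac{\psi(L_i^{(j)})-\bar\psi_i}{n^{1/2}m}u_{ij}+\Big(\frac{\Gamma_nJ_n^{-1}\Gamma_n^{\rm T}}m\Big)^{1/2}Z.
$$
The two sums are those of Guan and Yang (2019). The last term accounts for the draw $\theta^{(j)}$ shared by all units of one imputed data set. Their array omits it, but for fixed $m$ it is needed even with independent units, unless $\Gamma_n\to0$.

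Put $w_n=(1,\Gamma_nJ_n^{-1})^{\rm T}$ and
$$
\Omega_n=w_n^{\rm T}Q_nw_n+(v_n+\Gamma_nJ_n^{-1}\Gamma_n^{\rm T})/m.
$$
Let $P^*$ denote probability given the observed and imputed data.

**Theorem 2.** *Suppose Assumptions 1–4 hold, and fix $m\ge2$. Under $P^*$, the variance of $\Delta^*$ is $\Omega_n+o_P(1)$, and its Kolmogorov distance from $N(0,\Omega_n)$ is $o_P(1)$. The following are equivalent.*

*(a) $M_n-EM_n\to0$ in probability.*

*(b) For every estimator satisfying Assumption 2 whose influence function is a linear combination of $\psi$ and $s$,*
$$
\sup_x\big|P^*(\Delta^*\le x)-P\{n^{1/2}(\hat\tau_{\rm MI}-\tau)\le x\}\big|\to0\quad\text{in probability.}
$$

No ordering of the data is required. For example, if whole units are deleted, $M_n$ is $\Sigma$ times the deleted fraction. Condition (a) then holds whenever that fraction converges to a constant, whatever MAR rule selects the units. For maximum likelihood, the principle that stable information gives normality goes back to Sweeting (1980) and Le Cam's theory (Le Cam and Yang, 2000).

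**Remark 1.** In practice, $\theta_0$ in $\Delta^*$ is replaced by a consistent estimate. Suppose that, for each $r$, the conditional mean and covariance of $\Psi$ given $L_r$, computed at $\theta$, are continuous at $\theta_0$. Suppose also that the squared mean and the covariance have integrable envelopes near $\theta_0$. Then the substitution changes $\Delta^*$ by $o_P(1)$. Indeed, maximizing over the finitely many $r$ bounds the errors by i.i.d. averages of moduli of continuity, and the transfer property in Section S2 covers the imputed terms.

## 4. Limit Laws without a Martingale Representation

### 4.1 What a martingale representation implies

The wild bootstrap uses an array through its sum and its sum of squares. We therefore adopt a permissive definition. A mechanism has a *martingale representation* if, possibly on an enlarged space and for some filtrations, there is a martingale difference array $\{\xi_{n,k}:k\le k_n\}$ with
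$$
E\max_k\xi_{n,k}^2\to0,\qquad\sum_k\xi_{n,k}=U_n+o_P(1),\qquad\sum_k\xi_{n,k}^2=Q_n(\psi)+o_P(1).
$$

**Proposition 1.** *Independent and sequential mechanisms have a martingale representation. Under any MAR mechanism with a martingale representation, each subsequential limit of $\{U_n/\sigma,Q_n(\psi)/\sigma^2\}$ has the form $\{\mathbb B(T),T\}$, where $\mathbb B$ is a standard Brownian motion and $T$ is a random time.*

### 4.2 What MAR implies

A *split* $L=(L',L'')$ divides the coordinates into two blocks, with $L'$ possibly empty. A mechanism *deletes only $L''$* if, in each unit, $L'$ is observed and $L''$ is either observed or entirely missing. For example, $L''$ may be one confounder.

**Theorem 3.** *Let the $L_i$ be i.i.d., and let $g$ have mean zero and identity covariance $I$.*

*(a) Under MAR, every subsequential limit $(G,Q)$ of $\{G_n(g),Q_n(g)\}$ satisfies $0\preceq Q\preceq I$ and*
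$$
G+(I-Q)^{1/2}Z\sim N(0,I).\tag{4.1}
$$

*(b) Suppose $L$ has finite support and $g$ is a basis of the mean-zero functions. Let $\mathcal Q$ be the set of matrices ${\rm var}(\bar g_1)$ under independent mechanisms. A law of $(G,Q)$ is the limit under some MAR mechanism if and only if $Q\in\mathcal Q$ almost surely and (4.1) holds.*

*(c) For arbitrary $L$ and a split, suppose $g$ stacks $g_1(L')$ and $g_2(L)$, where $E(g_2\mid L')=0$ and $g_1$ may be absent. Every law satisfying (4.1) with $Q={\rm diag}(I,TI)$ and $0\le T\le1$ is the limit under a MAR mechanism that deletes only $L''$.*

Condition (4.1) is equivalent to Wald's identity, $E\exp(h^{\rm T}G-h^{\rm T}Qh/2)=1$ for all $h$. It is the usual constraint on a locally asymptotically quadratic experiment (Le Cam and Yang, 2000). The substance of the theorem is the converse, which requires mechanisms that are exactly MAR at every sample size.

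For $a\in\mathbb R$ and $0<t<1$, put $e_a(x)=\exp[-t(x-a)^2/\{2(1-t)\}]$ and define a law by
$$
P\{(X,T)=(at,t)\}=(1-t)^{1/2}e^{-ta^2/2},\qquad P(X\in dx,\,T=1)=\phi(x)\{1-e_a(x)\}\,dx.\tag{4.2}
$$
The atom, convolved with $N(0,1-t)$, has density $\phi e_a$, so (4.1) holds. A pair $\{\mathbb B(T),T\}$ cannot have this atom, because $P\{\mathbb B(t)=at\}=0$. Taking $g=\psi/\sigma$ in Theorem 3(c) answers our question.

**Corollary 1.** *For every $\psi$ in Assumption 2, some MAR mechanism that deletes only whole units has no martingale representation.*

Informally, the mechanism inspects the whole sample and computes its normalized sum $x$. With probability $e_a(x)$, it releases a fraction $t$ of the units, chosen so that their mean of $g$ is close to $an^{-1/2}$. Otherwise it releases everything. This resembles selective reporting, but the probability $e_a(x)$ makes it compatible with MAR.

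## 5. Sharp Bounds for Inference

### 5.1 Efficient estimators

Let $\lambda_n=v_n/\sigma^2$. We say that the *fractions of missing information are equal* if $M_n=\lambda_n\Sigma+o_P(1)$. This is automatic when whole units are deleted. It is also automatic, for arbitrary patterns, when $d=1$ and $\psi$ is a multiple of $s$. Let $\chi_k$ be the length of a standard normal $k$-vector independent of $Z$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and the estimator is efficient, that is, $\psi=c^{\rm T}s$ for some $c$. Fix $0<\delta<1$ and put $\kappa=\{\delta/(1-\delta)\}^{1/2}$. Let $\mathcal C$ consist of the mechanisms that satisfy Assumptions 3 and 4, have equal fractions of missing information, and have $\lambda_n\le\delta+o_P(1)$. For every real $a$,*
$$
\lim_{m\to\infty}\sup_{\mathcal C}\limsup_{n\to\infty}P\{n^{1/2}(\hat\tau_{\rm MI}-\tau)/\sigma\ge a\}=P(Z+\kappa\chi_2\ge a),
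$$
*and this probability equals*
$$
\Phi(-a)+\delta^{1/2}\,\Phi(a\delta^{1/2})\,e^{-(1-\delta)a^2/2}.\tag{5.1}
$$
*If $\mathcal C$ is restricted to mechanisms with a martingale representation, or to sequential mechanisms, the limit is $P(Z+\kappa\chi_1\ge a)$. For any split with $E(s\mid L')=0$, both values are unchanged if the mechanisms may delete only $L''$.*

At $a=0$ the two values are
$$
\frac12+\frac{\delta^{1/2}}2\qquad\text{and}\qquad\frac12+\frac{\arcsin\delta^{1/2}}\pi.
$$
The theorem also gives a remedy when $\delta$ is known in advance. If $a$ is the $1-\alpha$ quantile of $Z+\kappa\chi_2$, the lower confidence limit $\hat\tau_{\rm MI}-aW_m^{1/2}$ has level $1-\alpha$ over $\mathcal C$ in the above limit. No smaller multiplier has this property.

### 5.2 General estimators

When little information is missing, efficiency and equal fractions can both be dropped. In particular, the analysis need not be congenial in the sense of Meng (1994).

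Fix a split with $\omega^2=E\,{\rm var}(\psi\mid L')>0$ and a constant $c_0\ge\sigma^2{\rm tr}(\Sigma)/\omega^2$. Let $\mathcal D(\delta)$ consist of the mechanisms, with arbitrary patterns, that satisfy Assumptions 3 and 4 and
$$
\lambda_n\le\delta+o_P(1),\qquad{\rm tr}(M_n)\le c_0\delta+o_P(1).
$$
Let $z=\Phi^{-1}(1-\alpha/2)$, where $0<\alpha<1$. The bootstrap interval is $\hat\tau_{\rm MI}\pm z\{{\rm var}^*(\Delta^*)/n\}^{1/2}$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold, and let CI be Rubin's interval or the bootstrap interval, at nominal level $1-\alpha$. As $\delta\to0$ and $m\to\infty$, at any relative rates,*
$$
\sup_{\mathcal D(\delta)}\limsup_{n\to\infty}P(\tau\notin{\rm CI})=\alpha+\{1+o(1)\}\,e^{-z^2/2}\delta^{1/2}.
$$
*If $\mathcal D(\delta)$ is restricted to mechanisms with a martingale representation, or to sequential mechanisms, the factor $1+o(1)$ becomes $2/\pi+o(1)$. Both statements remain true if the mechanisms may delete only $L''$.*

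The leading constants do not depend on the model, the estimator or the incomplete variable.

## 6. Numerical Illustration

Table 1 evaluates the formulas of Theorem 4. "Overestimation" refers to $a=0$. "One-sided error" refers to $a=1.96(1-\delta)^{-1/2}$, which allows for the largest variance that an independent mechanism in $\mathcal C$ can produce. For independent mechanisms, the two probabilities are 50% and at most 2.5%.

**Table 1.** Largest limiting probabilities (%).

| $\delta$ | Overestimation, martingale | Overestimation, MAR | One-sided error, martingale | One-sided error, MAR |
|---|---|---|---|---|
| 0.10 | 60.2 | 65.8 | 3.9 | 5.4 |
| 0.25 | 66.7 | 75.0 | 4.5 | 7.6 |
| 0.50 | 75.0 | 85.4 | 4.9 | 10.4 |

The gap widens in the tail. At $a=z(1-\delta)^{-1/2}$, the reflection principle bounds the martingale value by $2\Phi(-z)$, twice the nominal error. For fixed $\delta$, the ratio of (5.1) to $\Phi(-z)$ is asymptotic to $(2\pi\delta)^{1/2}z$ as $z\to\infty$, and so is unbounded.

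## 7. Conclusion

A martingale representation is a real restriction on a MAR mechanism. Under Assumptions 1–4, it need not be verified when the missing information is asymptotically nonrandom, since the corrected wild bootstrap is then consistent. When the missing information is random, protection against every sequential design does not give protection against MAR.

Our worst cases are constructed at a fixed parameter value and are not meant to describe typical nonresponse. We have not found the exact bound at fixed $\delta$ for unequal fractions of missing information, nor the analogue of Theorem 3(b) for continuous data with arbitrary patterns.

## Supplementary Materials

Below, $C$ denotes a finite constant that may change from line to line.

### S1. Consequences of MAR and proof of Theorem 3(a)

The joint density of $(\mathbf L,\mathbf R)$ is $\prod_if_{\theta_0}(l_i)$ times a factor free of the missing entries. Hence, given $\mathbf Z_{\rm obs}$, the units are independent and have their ordinary conditional laws. For integrable $g$, it follows that
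$$
n^{-1}\sum_i\bar g_i=E\Big\{n^{-1}\sum_ig(L_i)\,\Big|\,\mathbf Z_{\rm obs}\Big\}\to Eg\quad\text{in }L^1.\tag{S.1}
$$

Now let $g$ be square-integrable with mean zero. Applying (S.1) to $gg^{\rm T}$ gives $Q_n(g)+M_n(g)\to{\rm var}(g)$ in $L^1$, so $M_n(g)$ is uniformly integrable. Also, $G_n(g)$ is the conditional mean of $G_n^c(g)=n^{-1/2}\sum_ig(L_i)$, so it is bounded in $L^2$.

Put $F_i=2\max_r|E\{g(L_i)\mid L_{i,r}\}|$. These variables are i.i.d. and square-integrable. Therefore
$$
E\max_iF_i^2/n\to0,\qquad E\big\{F_1^2\min(1,n^{-1/2}F_1)\big\}\to0.\tag{S.2}
$$
Given $\mathbf Z_{\rm obs}$, the difference $D_n(g)=G_n^c(g)-G_n(g)$ is a sum of independent centered terms, bounded by $n^{-1/2}F_i$, with total covariance $M_n(g)$. By (S.2), the conditional Lindeberg condition holds in probability. Thus
$$
E\{e^{{\rm i}h^{\rm T}D_n(g)}\mid\mathbf Z_{\rm obs}\}-e^{-h^{\rm T}M_n(g)h/2}\to0\quad\text{in probability.}
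$$
Multiply by $e^{{\rm i}h^{\rm T}G_n(g)}$, take expectations, and apply the central limit theorem to $G_n^c(g)$. Every subsequential limit then satisfies
$$
G(g)+M(g)^{1/2}Z\sim N\{0,{\rm var}(g)\}.\tag{S.3}
$$
This proves Theorem 3(a) and the first sentence of Theorem 1. ∎

### S2. Proof of Theorem 1

We also prove a *transfer property*: if $\rho_n(\mathbf L,\mathbf R)=o_P(1)$, then $\rho_n(\mathbf L^{(j)},\mathbf R)=o_P(1)$.

Let $\ell_n(h)$ and $\ell_n^c(h)$ be the observed and complete log likelihood ratios of $\theta_0+n^{-1/2}h$ to $\theta_0$. At $\theta_0$, the observed log likelihood of unit $i$ has gradient $\bar s_i$ and Hessian $\overline{(\partial^2f/f)}_i-\bar s_i\bar s_i^{\rm T}$. The average of the first term tends to zero by (S.1). The third derivatives are bounded by the sum over $r$ of their envelopes, which is i.i.d. across units. Hence, for $n^{-1/2}h$ in a fixed ball,
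$$
|\ell_n(h)-h^{\rm T}S_n+h^{\rm T}J_nh/2|\le e_n|h|^2+(C+e_n)n^{-1/2}|h|^3,\qquad e_n=o_P(1).\tag{S.4}
$$
The same bound holds for $\ell_n^c$, with $G_n^c(s)$ and $\mathcal I$ in place of $S_n$ and $J_n$.

Finitely many variables that tend to zero in probability also tend to zero in conditional probability, uniformly over suitable sets of observed data whose probability tends to one. Apply this to $\rho_n$, $e_n$, $Q_n+M_n-\Sigma$, the Lindeberg bound, and the remainders in Assumptions 2 and 4. By tightness and a subsequence argument, it suffices to consider a deterministic sequence of observed data from these sets along which $(G_n,M_n)$ converges.

Choose $\epsilon$ with $C\epsilon<\gamma/8$. For large $n$ and $|h|\le\epsilon n^{1/2}$, (S.4) gives $\ell_n(h)\le|h||S_n|-\gamma|h|^2/4$. The posterior mass outside this ball tends to zero. By dominated convergence, the posterior of $h$ converges in total variation to $N(J^{-1}S,J^{-1})$.

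Fix $h$. The conditional law of the missing entries at $\theta_0+n^{-1/2}h$, relative to that at $\theta_0$, has log density
$$
\ell_n^c(h)-\ell_n(h)=h^{\rm T}D_n(s)-h^{\rm T}Kh/2+o_P(1).
$$
At $\theta_0$, $D_n(\Psi)\Rightarrow N(0,M)$ conditionally. By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), the two conditional laws are contiguous, and under $h$ we have $D_n(\psi)\Rightarrow N(\Gamma h,v)$. Contiguity preserves the statements
$$
n^{1/2}(\hat\tau_n-\tau)=U_n+D_n(\psi)+o_P(1),\qquad n\hat V_n=\sigma^2+o_P(1),\qquad\rho_n=o_P(1).
$$
Integrating over the posterior by bounded convergence gives the conditional limit $N(U+\Gamma J^{-1}S,b)$, the limit of $n\hat V^{(j)}$, and the transfer property. The imputations are conditionally independent, which gives the joint limit. ∎

### S3. Proof of Theorem 2

The variables $\{\psi(L_i)-\bar\psi_i\}^2$ are conditionally independent and bounded by $F_i^2$. Truncation at a fixed level of $F_i$ and Chebyshev's inequality show that their average is $v_n+o_P(1)$. By transfer, the squared coefficients of the $u_{ij}$ sum to $v_n/m+o_P(1)$. Those of the $u_i$ sum to $w_n^{\rm T}Q_nw_n$. The largest coefficient of a multiplier is $o_P(1)$, by (S.2) and transfer.

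Every limit $\Omega$ of $\Omega_n$ is positive: either $v>0$, or $v=0$, $\Gamma=0$ and $\Omega=\sigma^2$. Lindeberg's theorem now gives the first assertion.

Assume (a). It then holds for every linear combination of $\psi$ and $s$, so it suffices to treat $\psi$. Along a convergent subsequence, $M$ is constant. Dividing characteristic functions in (S.3) gives $G\sim N(0,\Sigma-M)$. Theorem 1 yields $n^{1/2}(\hat\tau_{\rm MI}-\tau)\Rightarrow N(0,\Omega)$, which proves (b).

Assume (b), and take a convergent subsequence. Since $N(0,\Omega_n)$ approaches a nonrandom law, $\Omega$ is almost surely constant for each estimator in (b). Replacing $\psi$ by its residual from $s$ transforms $M$ invertibly, so we may suppose $E(\psi s)=0$. The off-diagonal block of $Q$ is then $-\Gamma$. For the influence function $\psi+c^{\rm T}s$, substitution gives
$$
\Omega=E\psi^2-\Big(1-\frac1m\Big)b+\frac2m\Gamma J^{-1}\mathcal Ic+c^{\rm T}\Big\{\Big(1+\frac1m\Big)\mathcal IJ^{-1}\mathcal I-\frac{\mathcal I}m\Big\}c.
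$$
The coefficients of this polynomial in $c$ are therefore constant. The quadratic term determines $J$, the linear term then determines $\Gamma$, and the constant term determines $v$ because $m\ge2$. Every subsequential limit of $M_n$ is thus constant, and uniform integrability gives (a). ∎

### S4. Proof of Proposition 1

For an independent mechanism, take $\xi_{n,i}=n^{-1/2}\bar\psi_i$.

For a sequential mechanism, let $\xi_{n,k}$ be the increments of the conditional mean of $G_n^c(\psi)$ as entries are revealed. They sum to $U_n$. By the factorization in Section S1, each step changes the conditional mean of one summand only. Let $a_{n,k}$ be the value of that conditional mean just before the step. Then $|a_{n,k}|$ and $|\xi_{n,k}|$ are at most $n^{-1/2}\max_iF_i$, and telescoping within units gives
$$
Q_n(\psi)=\sum_k\xi_{n,k}^2+2\sum_ka_{n,k}\xi_{n,k}.
$$
The last sum is a martingale. The inequality of Davis (1970) bounds its mean absolute value by a constant times the mean of its square function. This is at most $C\sigma(E\max_iF_i^2/n)^{1/2}$, which tends to zero.

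For the second assertion, scale so that $\sigma=1$, and extend each row by independent symmetric increments $\pm n^{-1/2}$. Let $\mathbb B_n(t)$ be the partial sum at the first index where the sum of squares exceeds $t$. We use the martingale functional central limit theorem (McLeish, 1974; Helland, 1982): if the largest increment tends to zero in $L^2$ and the sums of squares up to such stopping times tend to $t$ in probability, then $\mathbb B_n\Rightarrow\mathbb B$. With $T_n=\sum_{k\le k_n}\xi_{n,k}^2$, we have $U_n=\mathbb B_n(T_n)+o_P(1)$. Joint tightness of $(\mathbb B_n,T_n)$ and continuity of $\mathbb B$ complete the proof. ∎

### S5. Proof of Theorem 3(b) and (c)

*Necessity in (b).* Let $p$ and $p_r$ be the mass functions of $L$ and $L_r$. Define
$$
\hat\pi(r,l_r)=\#\{i:R_i=r,\ L_{i,r}=l_r\}/\{np_r(l_r)\}.
$$
Applying (S.1) to $1(L=l)/p(l)$ gives $\sum_r\hat\pi(r,l_r)\to1$ for each $l$. Every limit of $\hat\pi$ is therefore a random MAR mechanism for one unit. The matrix $Q_n(g)$ is the same linear function of $\hat\pi$ as ${\rm var}(\bar g_1)$ is of such a mechanism. Hence $Q\in\mathcal Q$.

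For sufficiency, define a *base mechanism* for one unit as follows. In (b), it is any MAR mechanism. In (c), it observes $L''$ with a constant probability. For a base mechanism $\pi$, put $Q_\pi={\rm var}_\pi(\bar g)$. Then
$$
E_\pi(\bar g\mid L)=Q_\pi g(L),\qquad E\,{\rm var}_\pi(\bar g\mid L)=Q_\pi-Q_\pi^2.\tag{S.5}
$$
The first equality is immediate in (c). In (b), its left side has mean zero and so is linear in $g$, with coefficient $E(\bar gg^{\rm T})=Q_\pi$. The second equality follows from the first.

*Step 1: an exact MAR construction.* Let $\pi_1,\ldots,\pi_k$ be base mechanisms, each observing the whole unit with probability bounded away from zero, and write $Q_j=Q_{\pi_j}$. Let $q_j\ge0$ be bounded Lipschitz functions such that, for some $\epsilon>0$,
$$
\sum_jE\,q_j\{Q_jx+(Q_j-Q_j^2)^{1/2}Z\}\le1-\epsilon\quad\text{for all }x.\tag{S.6}
$$

Choose $\epsilon_n\to0$ with $P(\max_iF_i>\epsilon_nn^{1/2})\to0$. In (c), replace each of $g_1,g_2$ by zero where its norm exceeds $\epsilon_nn^{1/2}$, and let $\bar g$ still stack $g_1$ and either $g_2$ or zero. This alters the sample with probability tending to zero and preserves the first equality in (S.5). In (b), $g$ is bounded and no truncation is needed.

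Put $c_j(l)={\rm var}_{\pi_j}(\bar g\mid L=l)$, and define
$$
\hat C_j=\frac1n\sum_i\frac{1(r_i\text{ is complete})\,c_j(l_i)}{\pi_j(\text{complete}\mid l_i)},
$$
$$
p_{n,j}(\mathbf r,\mathbf l)=\Big\{\prod_i\pi_j(r_i\mid l_i)\Big\}\,q_j\{G_n(g)\}\,1\{\|\hat C_j-Q_j+Q_j^2\|\le\eta_n\}.
$$
Here $\eta_n\to0$ so slowly that $\epsilon_n/\eta_n\to0$ and that, under the independent mechanism $\pi_j$, the indicator equals one with probability tending to one. Each $p_{n,j}$ depends on $\mathbf l$ only through $\mathbf l_{\mathbf r}$.

We claim that, for large $n$, $\sum_{j,\mathbf r}p_{n,j}(\mathbf r,\mathbf l)\le1$ for every $\mathbf l$. Fix $\mathbf l$ and draw the patterns independently from $\pi_j$. Then $G_n(g)$ is a sum of independent terms of size $O(\epsilon_n)$. Its mean is $Q_jx$, where $x=n^{-1/2}\sum_ig(l_i)$ is the same for all $j$. Its covariance is $C_j=n^{-1}\sum_ic_j(l_i)$, and $E\|\hat C_j-C_j\|^2\le C\epsilon_n^2\|C_j\|$. Put $y=\|C_j-Q_j+Q_j^2\|$.

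- If $y>2\eta_n$, Chebyshev's inequality bounds the probability of the indicator by $C\epsilon_n^2(1+y)/y^2$, which is $o(1)$ uniformly in $\mathbf l$.
- If $y\le2\eta_n$, Lindeberg's theorem gives $G_n(g)-Q_jx\Rightarrow N(0,Q_j-Q_j^2)$ along any sequence of such $\mathbf l$. Since $q_j$ is bounded and Lipschitz, $Eq_j\{G_n(g)\}$ differs from the $j$th term of (S.6) by $o(1)$, uniformly.

The total is thus at most $1-\epsilon+o(1)$, which proves the claim.

Now select label $j$ and pattern $\mathbf r$ with probability $p_{n,j}(\mathbf r,\mathbf l)$. With the remaining probability, select label 0 and observe everything. This mechanism is MAR, because the remaining probability is attached to the fully observed pattern.

On label $j\ge1$, the law of $(\mathbf L,\mathbf R)$ has density $q_j\{G_n(g)\}$ times the indicator, relative to its law under the independent mechanism $\pi_j$. Its contribution to the limit is therefore $q_j\,dN(0,Q_j)$ at $Q=Q_j$, and $G_n^c(g)$ converges jointly. On label 0, $G_n(g)=G_n^c(g)$ and $Q_n(g)\to I$, so this contribution converges by subtraction.

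*Step 2: approximation.* Take a law as in (b) or (c), and choose a base mechanism $\pi$ with $Q_\pi=Q$, say the one of least Euclidean norm. Replace each probability $y$ of an incomplete pattern by $(1-\epsilon)\epsilon\lfloor y/\epsilon\rfloor$, and give the remainder to the complete pattern. This yields one of finitely many base mechanisms $\pi_j$, each observing the whole unit with probability at least $\epsilon$.

The matrix $I-Q_\pi$ is linear in the probabilities of incomplete patterns, with positive semidefinite coefficients. Hence the new matrix $\tilde Q$ satisfies $\tilde Q\succeq Q$ and $\tilde Q\succeq\epsilon I$. Put
$$
\tilde G=(1-\epsilon)^{1/2}\{G+(\tilde Q-Q)^{1/2}Z_1\}+\epsilon^{1/2}\tilde Q^{1/2}Z_2.
$$
Given $(G,Q)$, the vector $\tilde G+(I-\tilde Q)^{1/2}Z$ is normal with mean $(1-\epsilon)^{1/2}G$ and covariance $(1-\epsilon)(I-Q)+\epsilon I$. Thus $(\tilde G,\tilde Q)$ satisfies (4.1), and it converges to $(G,Q)$ as $\epsilon\to0$.

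On the event that $\pi_j$ is selected, $\tilde G$ has a subprobability density $q_j$ relative to $N(0,Q_j)$. If $Y\sim N(0,Q_j)$, then given $Y+(I-Q_j)^{1/2}Z=x$, its law is $N(Q_jx,Q_j-Q_j^2)$. Identity (4.1) therefore says that the left side of (S.6) equals one for almost every $x$. Replace $q_j(y)$ by
$$
(1-N^{-1})\,E\min\{q_j(y+\beta Q_jZ),N\}.
$$
These functions are bounded and Lipschitz. They satisfy (S.6) everywhere, with slack $N^{-1}$, because the smoothing amounts to replacing $x$ by $x+\beta Z$. They converge to $q_j$ in $L^1\{N(0,Q_j)\}$ as $\beta\to0$ and then $N\to\infty$, so the limiting probability of label 0 tends to zero.

The target is thus a weak limit of laws realized in Step 1. A diagonal choice of mechanisms realizes the target itself. ∎

*Regularity of the approximations.* Suppose Assumption 1 holds. An independent mechanism whose probability of a complete unit is bounded below satisfies Assumption 4. Its information is at least a positive multiple of $\mathcal I$. By Schwartz (1965), a prior that charges every Kullback–Leibler neighborhood of an i.i.d. law has a weakly consistent posterior. That condition follows from Assumption 1, and compactness, continuity and identifiability turn weak consistency into consistency for $\theta$.

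A mechanism from Step 1 is dominated by a constant times a finite sum of such mechanisms, so it also satisfies Assumption 4. In case (c), the same domination gives
$$
M_n=(1-T_n)\,E\,{\rm var}(\Psi\mid L')+o_P(1),\tag{S.7}
$$
where $T_n$ is the fraction of complete units. Rounding only increases $T$. Consequently, a target in (c) with $T\ge t$ is a weak limit of laws realized by mechanisms satisfying Assumption 4, (S.7) and $T_n\ge t-o_P(1)$. We call these *regular approximations*.

### S6. Proof of Theorem 4

The next lemma dominates an indicator by a solution of the heat equation. This device is classical for boundary crossing (Robbins and Siegmund, 1970). Its possible gap from optimal stopping has been studied in option pricing (Jourdain and Martini, 2001; Christensen, Kallsen and Lenga, 2020).

**Lemma S1.** *Suppose $0\le v\le\delta$ and $X+v^{1/2}Z\sim N(0,1)$, with $Z$ independent of the random pair $(X,v)$. For all real $a$ and $\beta$,*
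$$
P(X\ge a-\beta v)\le\Phi(-a)+\phi(a)\int_0^\infty e^{\beta y-y^2/(2\delta)}\,dy.
$$

*Proof.* Let $\phi_v$ be the $N(0,v)$ density. On the event $\{v>0,\ X\ge a-\beta v\}$,
$$
P(X+v^{1/2}Z<a\mid X,v)=\phi_v(a-X)\int_0^\infty e^{(a-X)y/v-y^2/(2v)}dy\le\phi_v(a-X)\int_0^\infty e^{\beta y-y^2/(2\delta)}dy.
$$
On $\{v=0,\ X\ge a\}$ the left side is zero. The function $a\mapsto E\{\phi_v(a-X);v>0\}$ is the density of a part of the standard normal law. It is at most $\phi(a)$ almost everywhere, and hence everywhere by Fatou's lemma. Take expectations and add $P(X+v^{1/2}Z\ge a)$. ∎

*Upper bounds.* Take a mechanism in $\mathcal C$ and a convergent subsequence. Put $X=U/\sigma$ and $T=1-v/\sigma^2\in[1-\delta,1]$. Then $J=T\mathcal I$ and $\Gamma=(1-T)c^{\rm T}\mathcal I$, so Theorem 1 gives
$$
n^{1/2}(\hat\tau_{\rm MI}-\tau)/\sigma\Rightarrow X/T+\{(1-T)/(mT)\}^{1/2}Z_0.\tag{S.8}
$$
By (S.3), Lemma S1 applies to $(X,1-T)$. Taking $\beta=a$ bounds $P(X/T\ge a)$ by (5.1). Completing the square shows that (5.1) equals
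$$
\Phi(-a)+\int_{-\infty}^a\phi(x)e^{-(a-x)^2/(2\kappa^2)}dx=P(Z+\kappa\chi_2\ge a).\tag{S.9}
$$

With a martingale representation, Proposition 1 gives $X/T\le\max_{1-\delta\le t\le1}\mathbb B(t)/t$. By time inversion, this is the maximum of a Brownian motion over $[1,1+\kappa^2]$, which has the law of $Z+\kappa\chi_1$.

Both bounds are continuous in $a$. The last term of (S.8) is at most $\kappa m^{-1/2}|Z_0|$ in absolute value, so it is negligible as $m\to\infty$, uniformly over $\mathcal C$.

*Lower bounds.* Take a split with $E(s\mid L')=0$. One always exists, since $L'$ may be empty. Let $g=\psi/\sigma$ and $a'>a$, and use the law (4.2) with $t=1-\delta$ and $a'$ in place of $a$. Under this law, $P(X/T\ge a')$ equals (S.9) at $a'$. Its regular approximations belong to $\mathcal C$, by (S.7). Apply the portmanteau theorem to the open set $\{X/T>a\}$, let $m\to\infty$ in (S.8), and let $a'\downarrow a$. This gives the lower bound under MAR.

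For the sequential bound, attach independent uniform variables to the units and fix a grid $1-\delta=t_1<\cdots<t_k=1$. At look $j$, reveal $L''$ for the units whose uniform variable is at most $t_j$. The successive values of $U_n/\sigma$ converge jointly to the $\mathbb B(t_j)$. Stop at the first look where this value exceeds $at_j$, or at the last look.

The law of this mechanism is dominated by a sum of $k$ independent mechanisms, so it satisfies Assumption 4 and (S.7). In the limit, $P(X/T>a)=P\{\max_j\mathbb B(t_j)/t_j>a\}$. Refining the grid completes the proof. ∎

### S7. Proof of Theorem 5

Rescale so that $\sigma=1$. Constants below are uniform in small $\delta$, in $m\ge2$ and over the mechanisms.

*Reduction to $U$.* Along a convergent subsequence, $n^{1/2}(\hat\tau_{\rm MI}-\tau)$ and $n^{1/2}$ times the half-width of CI converge jointly to $(\Delta,H)$, where
$$
\Delta=U+\Gamma J^{-1}S+(b/m)^{1/2}Z_0.
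$$
Since $\|M\|\le C\delta$, we have $|\Gamma J^{-1}|+b\le C\delta$. By (S.3) and Jensen's inequality, $E|S|^4\le C$, so $P(|S|>\delta^{-1/4})\le C\delta$.

For the bootstrap interval, $H=z\Omega^{1/2}=z+O(\delta)$. For Rubin's interval, $H=t_\nu(1+y)^{1/2}$, where $y=(1+m^{-1})b\zeta$ and $\nu=(m-1)(1+1/y)^2$. Here $\zeta$ is the sample variance of $m$ standard normal variables, independent of $(G,M,Z_0)$. The quantile satisfies $0\le t_\nu-z\le C/\nu$ for $\nu\ge1$, so $|H-z|\le Cy\le C\delta\zeta$.

Outside an event of probability $O(\delta)$, it follows that
$$
\big|(|\Delta|-H)-(|U|-z)\big|\le N:=C\{\delta^{3/4}+(\delta/m)^{1/2}|Z_0|+\delta\zeta\}.
$$
The variable $N$ is independent of $U$, and $EN=o(\delta^{1/2})$. Every limit point of the noncoverage probability along the subsequence lies between
$$
P(|U|>z+N)-O(\delta)\quad\text{and}\quad P(|U|\ge z-N)+O(\delta).\tag{S.10}
$$

*Upper bounds.* Lemma S1 with $\beta=0$ gives, for all $a$,
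$$
P(\pm U\ge a)\le\Phi(-a)+\tfrac12\delta^{1/2}e^{-a^2/2}.\tag{S.11}
$$
With a martingale representation, we have instead, uniformly in $a$,
$$
P(\pm U\ge a)\le P\Big\{\max_{1-\delta\le t\le1}\mathbb B(t)\ge a\Big\}=\Phi(-a)+\tfrac1\pi\delta^{1/2}e^{-a^2/2}+O(\delta),\tag{S.12}
$$
because the maximum has the law of $(1-\delta)^{1/2}Z+\delta^{1/2}\chi_1$. The leading terms are uniformly Lipschitz in $a$. Conditioning on $N$ in (S.10) proves both upper bounds.

*Lower bounds.* Choose $\eta$ with $EN=o(\eta)$ and $\eta=o(\delta^{1/2})$. By (S.11), $U$ falls in an interval of length $y$ with probability at most $y+\delta^{1/2}$. Hence
$$
P(|U|>z+N)\ge P(|U|>z+\eta)-2EN-2\delta^{1/2}P(N>\eta)=P(|U|>z+\eta)-o(\delta^{1/2}).
$$
It remains to bound $P(|U|>z+\eta)$ from below.

Write $\psi=E(\psi\mid L')+\omega g_2$. Let $g_1$ be the standardized first term, omitted if that term vanishes. In the setting of Theorem 3(c), $U=Y+\omega X$, where $Y\sim N(0,1-\omega^2)$ comes from $g_1$ and $X$ from $g_2$. Put $t=1-\delta/\omega^2$. By (S.7), regular approximations with $T\ge t$ belong to $\mathcal D(\delta)$.

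Let $a=z+2\eta$ and $x_\pm=(\pm a-Y)/\omega$. Given $Y$, place atoms of mass
$$
(1+\delta)^{-1}(1-t)^{1/2}\exp\{-x_\pm^2/(2t)\}
$$
at $(X,T)=(x_\pm,t)$. On $T=1$, use the density $\phi\{1-(e_{x_+/t}+e_{x_-/t})/(1+\delta)\}$. It is nonnegative for small $\delta$, because the two centers are at least $2z$ apart. As in (4.2), this law satisfies (4.1).

Integrating over $Y$ gives $P(T<1)=\{2+o(1)\}\delta^{1/2}e^{-z^2/2}$. The variable $U^c=U+\omega(1-T)^{1/2}Z$ is standard normal. It equals $U$ on $T=1$, while on $T<1$ we have $|U|=a$ and $U^c=U+\delta^{1/2}Z$. Therefore
$$
P(|U|\ge a)=2\Phi(-a)+P(T<1)\,P(|a+\delta^{1/2}Z|<a)=\alpha+\{1+o(1)\}\delta^{1/2}e^{-z^2/2}.
$$
Regular approximations and the portmanteau theorem, applied to $\{|U|>z+\eta\}$, give the lower bound under MAR.

For the sequential bound, use the looks of Section S6 on a grid in $[t,1]$, and stop when $|U_n|>z+\eta$. The limiting process $Y+\omega\mathbb B(\cdot)$ on $[t,1]$ is, after a linear change of time, a standard Brownian motion on $[1-\delta,1]$. As the grid is refined, $P(|U|>z+\eta)$ tends to the probability that this process exceeds $z+\eta$ in absolute value. The probability of crossing both boundaries is $O(\delta)$. The expansion in (S.12) then gives $\alpha+\{2/\pi+o(1)\}\delta^{1/2}e^{-z^2/2}$. ∎

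## References

Armitage, P., McPherson, C. K. and Rowe, B. C. (1969). Repeated significance tests on accumulating data. *J. Roy. Statist. Soc. A* **132**, 235–244.

Chérief-Abdellatif, B.-E. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Christensen, S., Kallsen, J. and Lenga, M. (2020). Are American options European after all? arXiv:2002.05571.

Davis, B. (1970). On the integrability of the martingale square function. *Israel J. Math.* **8**, 187–190.

Farewell, D., Daniel, R. and Seaman, S. (2022). Missing at random: a stochastic process perspective. *Biometrika* **109**, 227–241.

Gill, R. D. and Grünwald, P. D. (2008). An algorithmic and a geometric characterization of coarsening at random. *Ann. Statist.* **36**, 2409–2422.

Gill, R. D. and Robins, J. M. (1997). Sequential models for coarsening and missingness. In *Proceedings of the First Seattle Symposium in Biostatistics*, 295–305. Springer.

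Guan, Q. and Yang, S. (2019). A unified inference framework for multiple imputation using martingales. arXiv:1911.04663.

Helland, I. S. (1982). Central limit theorems for martingales with discrete or continuous time. *Scand. J. Statist.* **9**, 79–94.

Jourdain, B. and Martini, C. (2001). American prices embedded in European prices. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **18**, 1–17.

Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics*, 2nd edition. Springer.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* **2**, 620–628.

Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statist. Sci.* **9**, 538–558.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* **41**, 1410–1429.

Robins, J. M. and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Stat. Med.* **16**, 39–56.

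Robins, J. M. and Wang, N. (2000). Inference for imputation estimators. *Biometrika* **87**, 113–124.

Rubin, D. B. (1976). Inference and missing data. *Biometrika* **63**, 581–592.

Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4**, 10–26.

Seaman, S., Galati, J., Jackson, D. and Carlin, J. (2013). What is meant by "missing at random"? *Statist. Sci.* **28**, 257–268.

Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum likelihood estimator. *Ann. Statist.* **8**, 1375–1381.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, N. and Robins, J. M. (1998). Large-sample theory for parametric multiple imputation procedures. *Biometrika* **85**, 935–948.

Zou, Y., Hu, H., Kremling, G. and Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
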